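# The Limits of Exploiting Monotone Q-Factors When Learning Along a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much any learning algorithm can gain, in the worst case, from knowing that the Q-factors are monotone in the state, when it must control the system along a single trajectory without restarts. We consider discounted-cost Markov decision problems with $n$ totally ordered states, costs in $[0,1]$, a fixed number $m\ge2$ of actions and a fixed discount factor $\lambda\in(0,1)$. We show that, up to logarithmic factors, the minimax regret over $T$ periods is

$$\min\Big\{(nT)^{1/2},\ (n^{1-2\beta}T)^{1/(2-\beta)},\ T^{3/(4+\beta)}\Big\},\qquad \beta=\min\Big\{\frac12,\frac{\ln(1/\lambda)}{\ln m}\Big\}.$$

For large state spaces, the exponent $2/3$ known from monotone contextual bandits is therefore attainable if and only if $\lambda\le1/\sqrt m$. Above this threshold, the exponent increases with $\lambda$ and tends to $3/4$. The lower bound comes from an explicit family of problems. The matching upper bound places no limit on computation.

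Keywords: Markov decision processes; Q-learning; monotonicity; regret lower bounds.

## 1 Introduction

The Q-learning algorithm of Watkins and Dayan (1992) keeps a separate estimate for every state-action pair, so it learns slowly when there are many states. Kunnumkal and Topaloglu (2008) observe that the Q-factors in many queueing, replacement and pricing problems are known in advance to be monotone in the state. They project the iterates onto the set of monotone functions, prove convergence, and report substantial gains on batch service problems. Kunnumkal and Topaloglu (2010) and Jiang and Powell (2015) establish convergence for other ways of enforcing monotonicity. These results do not say how much the knowledge of monotonicity can be worth.

We answer this question for real-time control, one of the uses that motivate Kunnumkal and Topaloglu (2008). Their convergence proof assumes that every state-action pair is eventually sampled with probability bounded away from zero, which they arrange by occasionally jumping to a random pair. A controller of a real system cannot make such jumps. We keep their structural assumption, require the algorithm to follow the trajectory of the system, and measure its total loss relative to optimal decisions, that is, its regret.

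Without structural knowledge, the optimal regret is of order $\sqrt{nT}$ up to logarithmic factors (Liu and Su (2020), He, Zhou and Gu (2021)). With monotone Q-factors, two earlier results suggest the rate $T^{2/3}$. Chatterjee and Sen (2021) obtain this rate for contextual bandits with monotone mean rewards, where actions do not affect future states. Dong, Van Roy and Zhou (2019) show, for episodic problems, that a known partition into $M$ cells on which the Q-factors vary by at most $\epsilon$ yields regret of order $\sqrt{MT}+\epsilon T$. Monotone Q-factors always admit such a partition with $M$ of order $1/\epsilon$, although the algorithm does not know it.

We show that this guess fails for every discount factor above $1/\sqrt m$. With two actions and the discount factors $0.90$, $0.95$ and $0.99$ used by Kunnumkal and Topaloglu (2008), the correct exponents for large state spaces are approximately $0.723$, $0.736$ and $0.747$. Our examples repeatedly hide a small saving at one leaf of a decision tree. The algorithm has to search many leaves, but the saving changes the Q-factors along only one path. Each search therefore uses very little of the bounded range of a monotone function, and many independent searches fit into one problem.

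Several ingredients come from earlier work. Hidden paths in trees are a standard source of lower bounds (see Krishnamurthy, Agarwal and Langford (2016)), and Weisz, Amortila and Szepesvári (2021) show that even linear optimal Q-factors can be hard to exploit. Our analysis of one search follows Auer, Cesa-Bianchi, Freund and Schapire (2002). We position the Q-factors by the shaping device of Ng, Harada and Russell (1999). The upper bound passes to a Bayesian problem, as in Bubeck, Dekel, Koren and Peres (2015), and charges regret to information about a rounded parameter, as in Russo and Van Roy (2016) and Dong and Van Roy (2018). It uses a Hellinger distance argument of Foster, Kakade, Qian and Rakhlin (2021). Lemma 6 is related in spirit to the balanced points of Chen, Li and Yannakakis (2024).

Our contributions are the following. 1) We construct problems with monotone Q-factors that give a regret lower bound for every single-trajectory algorithm. To our knowledge, it is the first for this class with an exponent above $2/3$. 2) We prove a matching upper bound that assumes nothing about the transition probabilities beyond the monotonicity of the Q-factors. 3) Together, the bounds determine the minimax regret up to logarithmic factors for every relative size of $n$ and $T$, with $m$ and $\lambda$ fixed.

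Section 2 states the main result. Section 3 proves a lower bound for any family of problems satisfying three assumptions, and Section 4 constructs such a family with monotone Q-factors. Section 5 proves the upper bound and Section 6 concludes. Two technical proofs are deferred to Section 7.

## 2 Description of the Problem

The states are $\mathcal S=\{1,\dots,n\}$ and the actions are $\mathcal U=\{1,\dots,m\}$. Action $u$ in state $i$ leads to state $j$ with probability $p_{ij}(u)$, at cost $g(i,u,j)\in[0,1]$. The Q-factors are the unique solution to

$$Q^u(i)=\sum_{j=1}^n p_{ij}(u)\big[g(i,u,j)+\lambda J(j)\big],\qquad J(j)=\min_{v\in\mathcal U}Q^v(j). \tag{1}$$

We call a problem *monotone* if

$$Q^u(i)\le Q^u(i+1)\qquad\text{for all } i<n,\ u\in\mathcal U. \tag{2}$$

This is the structural assumption of Kunnumkal and Topaloglu (2008).

An algorithm knows $n$, $m$, $\lambda$ and $T$. In period $t$, it observes the state $i_t$ and chooses an action $u_t$, possibly at random. It then observes the cost and the successor state $i_{t+1}$. Its regret is

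$$\mathbb E\sum_{t=0}^{T-1}\big[Q^{u_t}(i_t)-J(i_t)\big]. \tag{3}$$

Every term in (3) is nonnegative. By (1) and telescoping, (3) is within $1/(1-\lambda)$ of $\mathbb E\sum_{t<T}[g(i_t,u_t,i_{t+1})-(1-\lambda)J(i_t)]$, which is the criterion of Liu and Su (2020).

We let $R(n,T)$ be the infimum over algorithms of the supremum of (3) over monotone problems and initial states. With $\beta=\min\{1/2,\ \ln(1/\lambda)/\ln m\}$, we define

$$\Phi(n,T)=\begin{cases}(nT)^{1/2}&\text{if } n\le T^{1/3}\\ (n^{1-2\beta}T)^{1/(2-\beta)}&\text{if } T^{1/3}\le n\le T^{2/(4+\beta)}\\ T^{3/(4+\beta)}&\text{if } n\ge T^{2/(4+\beta)}.\end{cases} \tag{4}$$

In each range, the listed expression is the smallest of the three. Throughout, $C$ denotes a positive constant that depends only on $m$ and $\lambda$ and may change from line to line.

**Proposition 1** *Fix $m\ge2$ and $\lambda\in(0,1)$. There exist $C$ and $n_0$, depending only on $m$ and $\lambda$, such that for all $n,T\ge n_0$,*

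$$\frac{\Phi(n,T)}{C\ln T}\ \le\ R(n,T)\ \le\ C\,\Phi(n,T)\ln^5(nT).$$

*The lower bound holds even if the cost function $g$ is known.*

The lower bound covers the monotone Q-learning algorithm with any step sizes, any projection operator and any exploration rule that follows the trajectory. To see its strength, note that $\sqrt{nT}/\Phi(n,T)\le n^{\beta/4}$ whenever $T\ge n^{2+\beta/2}$. For example, let $m=2$, $\lambda=0.99$ and $T\ge n^{2.01}$. Then knowing (2) improves the worst-case regret by a factor of at most $n^{0.004}$, apart from constants and logarithms.

## 3 Lower Bound Analysis

We fix an integer $k\ge1$ and let $d=m^k$. We take a positive multiple $N$ of $d$ and a scalar $\Delta>0$ such that

$$N\Delta\le\frac{1-\lambda}{16},\qquad n\ge4(k+1)Nd,\qquad T\ge\frac{(k+1)Nd}{\lambda^k\Delta^2}. \tag{5}$$

We let $K=\lfloor d/(176\Delta^2)\rfloor$ and $M=\lceil2K\lambda^{-k}\rceil$. Since $\Delta\le1/32$, we have $K\ge1$. It follows that $K\ge d/(352\Delta^2)$ and $M\le3K\lambda^{-k}$.

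Consider the complete $m$-ary tree of depth $k$, which has $d$ leaves. A *round* consists of $k$ actions that select a path from the root to a leaf, followed by one action at the leaf. We call the round a *trial* of that leaf if its last action is 1. We study a family of problems with a common initial state, indexed by sequences $X=(X_1,\dots,X_N)$ of *target* leaves, under the following assumptions.

**(A.1)** The trajectory begins with $N$ phases, each a sequence of rounds. The numbers of rounds $\tau_1,\dots,\tau_N$ are independent geometric random variables on $\{1,2,\dots\}$ with mean $M$. They are unaffected by $X$ and by the actions.

**(A.2)** In phase $r$, a trial of a leaf other than $X_r$ adds at least $\Delta$ to the sum in (3). A round that is not a trial adds at least $\lambda^k\Delta$.

**(A.3)** A transition in phase $r$ reveals only a label and the result of a fresh coin toss. The label is determined by $X_1,\dots,X_{r-1}$, the phase lengths and the actions. The bias of the coin lies in $[1/4,3/4]$. It is determined by $X_1,\dots,X_{r-1}$ and the current node and action, except that it is reduced by $2\Delta$ for action 1 at leaf $X_r$.

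**Lemma 2** *Assume that (5) and (A.1)–(A.3) hold. If the targets are independent and uniform, then every algorithm has average regret at least $Nd/(6000\Delta)$.*

**Proof** We fix $r$. We have $\mathbb P\{\tau_r\ge M\}=(1-1/M)^{M-1}>0.365$, and Markov's inequality gives $\mathbb P\{\tau_1+\dots+\tau_N>8NM\}\le1/8$. Moreover, $8NM(k+1)\le T$ by (5). Hence, with probability at least $0.24$, phase $r$ has at least $M$ rounds and ends within the first $T$ periods.

We condition on phase lengths with this property, on $X_1,\dots,X_{r-1}$, on the history before phase $r$ and on the internal randomness of the algorithm. By (A.3), $X_r$ is still uniform. We stop observing the phase after $K$ trials or $M$ rounds, whichever comes first, and let $K_\ell$ be the number of observed trials of leaf $\ell$.

The regret in the phase is at least $\Delta(K-K_{X_r})$. If $K$ trials occur, then this follows from the first part of (A.2). Otherwise, at least $M-K\ge K\lambda^{-k}$ rounds are not trials, and they contribute at least $K\Delta$.

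Let $\mathbb P_\ell$ be the law of the stopped observations when $X_r=\ell$, and let $\mathbb P_0$ be their law when no bias is reduced. Two coins whose biases lie in $[1/4,3/4]$ and differ by $2\Delta$ have relative entropy at most $(2\Delta)^2/(3/16)\le22\Delta^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\ell)\le22\Delta^2\,\mathbb E_0K_\ell$. Since $0\le K_\ell\le K$, Pinsker's inequality yields

$$\mathbb E_\ell K_\ell\le\mathbb E_0K_\ell+K\sqrt{11\Delta^2\,\mathbb E_0K_\ell}.$$

Using $\sum_\ell K_\ell\le K$, the concavity of the square root and $d\ge2$, we obtain

$$\frac1d\sum_\ell\mathbb E_\ell K_\ell\le\frac Kd+K\sqrt{\frac{11\Delta^2K}{d}}\le\frac{3K}4.$$

The conditional expected regret in the phase is therefore at least $K\Delta/4$. Summing over the phases gives at least $0.06\,NK\Delta\ge Nd/(6000\Delta)$. □

## 4 Satisfying the Assumptions with Monotone Q-Factors

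Using a new tree in every phase would require about $Nd$ separate ranges of Q-factor values, each of width about $\Delta$. The construction below needs a total width of only $4N\Delta/(1-\lambda)$.

**Offsets.** We let $a_j=\lambda^{k-j}\Delta$ for $j=0,\dots,k$. In phase $r$, the nodes on the path from the root to $X_r$ are *marked*. A node at depth $j$ has one offset for each action, as shown in Table 1.

| | Unmarked | Marked |
|---|---|---|
| Internal node | $0$ for every action | $-a_j$ for the action leading toward $X_r$, and $0$ otherwise |
| Leaf | $+\Delta$ for action 1, and $0$ otherwise | $-\Delta$ for action 1, and $0$ otherwise |

Table 1: The offsets of a node at depth $j$ in phase $r$.

Marking a node never increases an offset. The smallest offset is $-a_j$ at a marked node and $0$ at an unmarked node.

**States.** For each depth $j$, we create $2N$ *bands*. We list all bands in a fixed order and give them consecutive intervals of the real line, starting from 0. A band $b$ of depth $j$ receives an interval $[z_b-a_j,z_b+a_j]$. The total length is at most $4N\Delta/(1-\lambda)\le1/4$.

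Band $b$ contains $d$ *sites* $(b,1),\dots,(b,d)$. Each site consists of two consecutive states, one odd and one even. We order the sites first by band, and within a band by *decreasing* second index. This uses the first $4(k+1)Nd$ states. We call any remaining states *surplus* states.

**Assigning nodes to sites.** We divide the phases into groups of $d$ consecutive phases and let $\sigma(r)\in\{1,\dots,d\}$ be the position of phase $r$ in its group. In the first phase of a group, every node receives a previously unused band of its depth. In each later phase of the group, the nodes marked in the preceding phase receive unused bands of their depths, and all other nodes keep their bands. Nodes are served in a fixed order, each taking the first available band. In phase $r$, a node holding band $b$ occupies site $(b,\sigma(r))$.

A group uses at most $m^j+d-1\le2d$ bands of depth $j$, so $2N$ bands suffice. The sites occupied in phase $r$ depend only on $X_1,\dots,X_{r-1}$. The root is always marked, so it holds the $r$-th band of depth 0 in phase $r$, whatever the targets are. Each band holds a marked node in at most one phase.

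**Q-factors.** We define $q^u(s)$ for each site $s=(b,\sigma)$. If $b$ holds a marked node in some phase $r$ with $\sigma(r)\le\sigma$, then $q^u(s)$ is $z_b$ plus the offset of that node for action $u$ in phase $r$. Otherwise, $q^u(s)$ is $z_b$ plus the unmarked offset for the depth of $b$. At surplus states, we set $q^u=1/4$.

If a node is unmarked in phase $r$, then its band can hold a marked node only in a later phase of the same group. Thus every occupied site carries the offsets that Table 1 prescribes for its node and phase.

**Transitions and costs.** From the site of an internal node in phase $r$, action $u$ leads to the site of its $u$-th child in phase $r$. From the site of a leaf, every action leads to the root site of phase $r$ with probability $1-1/M$ and to the root site of phase $r+1$ with probability $1/M$. Phase $N+1$ means phase 1. Sites that are never occupied and surplus states lead to the root site of phase 1, whose odd state is the initial state.

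Let $s'$ be the random site that follows action $u$ at a site or surplus state $s$. An independent coin selects the even state of $s'$ with probability

$$\pi(s,u)=\frac12+q^u(s)-\lambda\,\mathbb E\Big\{\min_vq^v(s')\Big\}, \tag{6}$$

and the odd state otherwise. Since $0\le q\le1/4$, we have $\pi(s,u)\in[1/4,3/4]$. The cost $g(i,u,j)$ is 1 if $j$ is even and 0 otherwise. In particular, $g$ does not depend on $X$.

**Lemma 3** *Assume that (5) holds. The problems constructed above are monotone and satisfy (A.1)–(A.3).*

**Proof** The expected one-period cost is $\pi(s,u)$. By (6), setting $Q^u(i)=1/[2(1-\lambda)]+q^u(s)$ for the states $i$ of $s$ solves (1). Within a band, the sites with marked offsets have larger second indices, so they precede the sites with unmarked offsets. Across bands, the intervals are in increasing order. Hence (2) holds.

(A.1) follows from the transition rule. For (A.2), action 1 at an unmarked leaf has regret $\Delta$. A round that is not a trial either leaves the marked path at some depth $j$, with regret $a_j\ge\lambda^k\Delta$, or declines action 1 at the target, with regret $\Delta$.

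For (A.3), the label is the next site and the coin is the parity of the next state. Consider an action leading from an internal node at depth $j$ to a child. The offsets contribute $-a_j+\lambda a_{j+1}=0$ to (6) if the child is marked, and they contribute 0 if it is not. At a leaf, the expectation in (6) does not depend on $X$, because the root bands are fixed and the smallest offset of the root is always $-a_0$. The only dependence on $X_r$ is therefore through the offset of action 1 at a leaf, which is lower by $2\Delta$ at the target. □

**Proof of the lower bound in Proposition 1** We let $x=\min\{n,T^{2/(4+\beta)}\}$ if $\beta<1/2$, and $x=\min\{n,T^{1/3}\}$ if $\beta=1/2$. We also let

$$y=\max\big\{1,(x^3/T)^{1/(2-\beta)}\big\},\qquad\eta=\sqrt{xy^\beta/T},\qquad A=\frac{256m^2\log_2x}{\lambda(1-\lambda)^2}.$$

Direct substitution gives $1\le y\le\sqrt x$, $\eta\le y/x$ and $x/\eta=\Phi(n,T)$. We take $n_0$ large enough that $x\ge4$ and $x/A\ge m^2$.

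Let $d=m^k$ be the largest power of $m$ not exceeding $\min\{my,\sqrt{x/A}\}$. Let $N$ be the largest multiple of $d$ not exceeding $x/(Ad)$, and let $\Delta=\eta/\sqrt\lambda$. Then $k\ge1$, $N\ge d$, and

$$k+1\le\log_2x,\qquad\frac{x}{2A}\le Nd\le\frac xA,\qquad d\ge\frac{y}{m\sqrt A},\qquad\lambda^{-k}\le\frac{y^\beta}{\lambda}.$$

For the last inequality, if $\beta<1/2$, then $\lambda^{-k}=d^\beta\le(my)^\beta=y^\beta/\lambda$. If $\beta=1/2$, then $y=k=1$.

We now check (5). We have $N\Delta\le x\eta/(Ad\sqrt\lambda)\le m/\sqrt{\lambda A}\le(1-\lambda)/16$. We also have $4(k+1)Nd\le x\le n$ and $(k+1)Nd/(\lambda^k\Delta^2)\le xy^\beta/\eta^2=T$. Lemmas 2 and 3 give

$$R(n,T)\ge\frac{Nd}{6000\Delta}\ge\frac{\sqrt\lambda\,\Phi(n,T)}{12000A},$$

and $A\le C\ln T$. □

## 5 A Matching Upper Bound

### 5.1 Reduction to a Bayesian problem

After observing a cost $g$, our algorithm draws $y\in\{0,1\}$ with mean $g$ and retains only the *outcome* $(y,j)$, where $j$ is the next state. There are finitely many deterministic rules that choose $T$ actions from the initial state and the past outcomes.

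Suppose that, for every finitely supported prior on monotone problems and initial states, some rule has average regret at most $B$. Then some deterministic rule does. Associate with each problem and initial state the vector of regrets of all deterministic rules. The convex hull of these vectors is disjoint from the open convex set of vectors whose components all exceed $B$. A separating hyperplane has a nonnegative normal. After normalization, this normal is a mixture of rules with regret at most $B$ on every problem. It therefore suffices to bound the average regret under a known, finitely supported prior.

A *table* is a function $F:\mathcal S\times\mathcal U\to[0,1]$, and we write $F(i)=\min_uF(i,u)$. For a problem $\omega$, we let $f_\omega(i,u)=(1-\lambda)Q^u(i)$ and let $P_\omega(\cdot\,|\,i,u)$ be the law of the outcome. For a pair $(i,u)$ and a law $\nu$ on outcomes, the *residual* of $F$ is

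$$\Gamma(F;i,u,\nu)=\sum_{y,j}\nu(y,j)\big[(1-\lambda)y+\lambda F(j)\big]-F(i,u).$$

We write $\Gamma(F)$ when the other arguments are fixed. By (1),

$$\Gamma\big(f_\omega;i,u,P_\omega(\cdot\,|\,i,u)\big)=0. \tag{7}$$

We use the algorithm in Figure 1.

> 1) Set the epoch counter to $e=1$.
> 2) Let $\mu$ be the current posterior distribution of the problem. Choose a table $L$ as a function of $\mu$.
> 3) Draw an independent length $\tau$ with $\mathbb P\{\tau>t\}=\lambda^t$ for $t=0,1,\dots$. For $\tau$ periods, use the smallest action that minimizes $L(i,\cdot)$ in the current state $i$.
> 4) Stop if $e=T$. Otherwise, increase $e$ by 1 and return to Step 2.

Figure 1: A Bayesian algorithm that works in epochs.

The $T$ epochs cover at least $T$ periods, so their total regret bounds (3). In this section and in Section 7, $\sum_t$ without limits runs over all periods of these epochs, and $\mu$ and $L$ refer to the epoch in question. We write $\Gamma_t(F)=\Gamma(F;i_t,u_t,\nu_t)$, where $\nu_t$ is the conditional law of the next outcome given all observations so far. The notation $\mu[\cdot]$ averages over a dummy index $\omega$ with distribution $\mu$, holding the observed history fixed. We write $a^+=\max\{a,0\}$.

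**Lemma 4** *Let $n\ge2$ and $T\ge8$, and let $i^e$ be the first state of epoch $e$. For any choice of tables in Step 2, the following hold.*

1) *The average regret is at most*

$$\frac1{1-\lambda}\,\mathbb E\Big\{\sum_{e=1}^T\mu\big[L(i^e)-f_\omega(i^e)\big]+\sum_t\Gamma_t(L)\Big\}.$$

2) *We have $\mathbb E\sum_t\mu\big[(\Gamma_t(f_\omega)^+)^3\big]\le C\ln T\ln n$.*

**Proof** See Section 7. □

We thus need a table $L$ that exceeds $f_\omega$ by little on average, and whose residual is controlled by the cubed residuals of the tables $f_\omega$.

### 5.2 Choosing the tables

For $T\ge8$, we define $\rho$ and $\theta$ by

$$\frac1\rho=\beta\Big(1-\frac1{\ln T}\Big),\qquad\theta=\lambda m^{1/\rho}.$$

Then $2\le\rho\le2/\beta$. Since $\lambda\le m^{-\beta}$, we have $\theta\le m^{-\beta/\ln T}<1$, and hence $1/(1-\theta)\le C\ln T$.

Let $\mu$ be a distribution on a finite set $\Omega$ of monotone problems. Given $\epsilon\in(0,1]$ and a vector of shifts $c\in[0,1]^\Omega$, we define

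$$L_c(i,u)=\max\Big\{x\in[0,1]:\ \mu\big[\big((x-f_\omega(i,u)-c_\omega)^+\big)^\rho\big]\le\epsilon^\rho\Big\} \tag{8}$$

and $Z_\omega(i,u)=(L_c(i,u)-f_\omega(i,u)-c_\omega)^+$.

**Lemma 5** *Let $L=L_c$.*

1) *For every $i$, we have $\mu[(L(i)-f_\omega(i)-c_\omega)^+]\le m^{1/\rho}\epsilon$.*

2) *Fix $(i,u,\nu)$ with $\Gamma(L)>0$ and write $Z_\omega=Z_\omega(i,u)$. There exists $G\subseteq\Omega$ such that $\mu[Z_\omega^\rho\mathbf 1_G]\ge(1-\theta)\epsilon^\rho$ and*

$$\Gamma(f_\omega)\ge\Gamma(L)+\tfrac12(1-\theta)Z_\omega\qquad\text{for all }\omega\in G. \tag{9}$$

3) *In the setting of part 2, suppose that $G'\subseteq G$ satisfies $\mu[Z_\omega^\rho\mathbf 1_{G'}]\ge(1-\theta)\epsilon^\rho/2$, and that $Z_\omega\le\Delta$ on $G'$. Then*

$$\Gamma(L)\le\frac{8\Delta^{\rho-2}}{(1-\theta)^3\epsilon^\rho}\,\mu\big[(\Gamma(f_\omega)^+)^3\big].$$

**Proof** Let $Y_\omega(j)=\max_vZ_\omega(j,v)$. Evaluating $L(j,\cdot)$ at a minimizer of $f_\omega(j,\cdot)$ gives

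$$L(j)\le f_\omega(j)+c_\omega+Y_\omega(j). \tag{10}$$

By (8), $\mu[Y_\omega(j)^\rho]\le m\epsilon^\rho$. Part 1 follows from Jensen's inequality.

For part 2, $\Gamma(L)>0$ forces $L(i,u)<1$. By continuity, the constraint in (8) is then tight, so $\mu[Z_\omega^\rho]=\epsilon^\rho$. Let $W_\omega=\lambda\sum_{y,j}\nu(y,j)Y_\omega(j)$. Jensen's inequality gives $\mu[W_\omega^\rho]\le\theta^\rho\epsilon^\rho$. We take $G=\{\omega:W_\omega<\sqrt\theta\,Z_\omega\}$. The complement of $G$ contributes at most $\theta^{\rho/2}\epsilon^\rho\le\theta\epsilon^\rho$ to $\mu[Z_\omega^\rho]$.

On $G$, we have $Z_\omega>0$, so $L(i,u)=f_\omega(i,u)+c_\omega+Z_\omega$. Combining this with (10) gives

$$\Gamma(L)\le\Gamma(f_\omega)-(1-\lambda)c_\omega+W_\omega-Z_\omega\le\Gamma(f_\omega)-(1-\sqrt\theta)Z_\omega.$$

Since $1-\sqrt\theta\ge(1-\theta)/2$, this proves (9).

For part 3, both terms on the right of (9) are nonnegative. On $G'$, we therefore have

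$$\Gamma(f_\omega)^3\ge\tfrac14(1-\theta)^2\,\Gamma(L)\,Z_\omega^2\ge\tfrac14(1-\theta)^2\,\Gamma(L)\,Z_\omega^\rho\,\Delta^{2-\rho}.$$

Multiplying by $\mathbf 1_{G'}$ and averaging completes the proof. □

Part 3 requires a uniform bound on $Z_\omega$. The next lemma obtains one by choosing the shifts. Monotonicity ensures that only a quarter of the probability mass needs a positive shift.

**Lemma 6** *For every finitely supported distribution $\mu$ on monotone problems and every $\Delta\in(0,1]$, there exists a table $L$ such that, for all $i$, $u$ and $\nu$,*

$$\mu\big[(L(i)-f_\omega(i))^+\big]\le2\Delta^{1+1/\rho}, \tag{11}$$

$$\Gamma(L)\le\frac{256m\rho}{(1-\theta)^3\Delta^3}\,\mu\big[(\Gamma(f_\omega)^+)^3\big]. \tag{12}$$

**Proof** We first construct a table that handles three quarters of the mass. Define $\epsilon$ by $\epsilon^\rho=\Delta^{\rho+1}/(32m\rho)$, and define $\Psi:[0,1]^\Omega\to[0,1]^\Omega$ by

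$$\Psi(c)_\omega=\Big(\max_{i,u}\big[L_c(i,u)-f_\omega(i,u)\big]-\Delta\Big)^+.$$

Since $L_c$ is nondecreasing in $c$, the map $\Psi$ preserves order. An order-preserving map of a complete lattice into itself has a fixed point (Tarski (1955)), and we let $c$ be one. Then $Z_\omega(i,u)\le\Delta$ everywhere, with equality at some pair whenever $c_\omega>0$. Lemma 5 with $G'=G$ gives (12) for $L_c$. The inequality is trivial when $\Gamma(L_c)\le0$.

We next bound the mass of $\{\omega:c_\omega>0\}$. For each action $u$, partition the states according to the value of $\lfloor\rho L_c(i,u)/\Delta\rfloor$. There are at most $2m\rho/\Delta$ cells in total. Suppose that $Z_\omega(i,u)=\Delta$, and let $i'$ be the smallest state in the same cell as $i$. By (2), $f_\omega(i',u)\le f_\omega(i,u)$. Hence $Z_\omega(i',u)\ge(1-1/\rho)\Delta$, which gives $Z_\omega(i',u)^\rho\ge\Delta^\rho/4$. Applying Markov's inequality at the smallest state of each cell, we obtain

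$$\mu\{\omega:c_\omega>0\}\le\frac{2m\rho}\Delta\cdot\frac{4\epsilon^\rho}{\Delta^\rho}=\frac14. \tag{13}$$

Part 1 of Lemma 5 also gives

$$\mu\big[(L_c(i)-f_\omega(i))^+\,\mathbf 1\{c_\omega=0\}\big]\le m^{1/\rho}\epsilon\le\Delta^{1+1/\rho}. \tag{14}$$

We now repeat the construction on the problems that were shifted. Let $\Omega_0=\Omega$ and $w_r=\mu(\Omega_r)$. While $w_r>\Delta^3$, apply the construction to $\mu(\cdot\,|\,\Omega_r)$ with $\Delta_r=\Delta w_r^{-1/3}$ in place of $\Delta$. Let $L^r$ be the resulting table, and let $\Omega_{r+1}\subseteq\Omega_r$ be the set of problems with positive shifts. By (13), $w_r\le4^{-r}$, so the process stops at an index $\bar r$ with $w_{\bar r}\le\Delta^3$. We let $L$ be the pointwise minimum of the constant table 1 and the tables $L^r$ with $r<\bar r$.

Since $1-(1+1/\rho)/3\ge1/2$, (14) gives

$$\mu\big[(L(i)-f_\omega(i))^+\big]\le\sum_{r<\bar r}w_r\Delta_r^{1+1/\rho}+w_{\bar r}\le\Delta^{1+1/\rho}\sum_{r\le\bar r}w_r^{1/2}\le2\Delta^{1+1/\rho}.$$

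This proves (11). If $L(i,u)=1$, then $\Gamma(L)\le0$ and (12) holds. Otherwise, $L(i,u)=L^r(i,u)$ for some $r$, and $L\le L^r$ implies $\Gamma(L)\le\Gamma(L^r)$. We apply (12) to $L^r$ with $\mu(\cdot\,|\,\Omega_r)$ and $\Delta_r$. The factor $w_r$ in $\Delta_r^{-3}=w_r\Delta^{-3}$ cancels the normalization of the conditional distribution, and (12) follows for $L$. □

For smaller state spaces, visit counts can take the place of the shifts.

**Lemma 7** *Let $n\ge2$, $T\ge8$, $\epsilon\in[1/T,1]$ and $\Delta\in(0,1]$. If Step 2 in Figure 1 uses the table (8) with $c=0$, then*

$$\mathbb E\sum_t\Gamma_t(L)\le C\ln^5(nT)\,\min\Big\{\sqrt{nT},\ \frac n\Delta+\frac{\Delta^{\rho-2}}{\epsilon^\rho}\Big\}.$$

**Proof** See Section 7. □

**Proof of the upper bound in Proposition 1** We use the fact that $a^{\beta-1/\rho}=a^{\beta/\ln T}\le2$ for $1\le a\le T$. There is one case for each range in (4).

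*Case 1* – Assume that $n\le T^{1/3}$. We use (8) with $c=0$ and $\epsilon=1/T$. Lemma 4, part 1 of Lemma 5 and Lemma 7 bound the average regret by $C\sqrt{nT}\ln^5(nT)$.

*Case 2* – Assume that $T^{1/3}\le n\le T^{2/(4+\beta)}$. We use (8) with $c=0$ and

$$\Delta=(n^{1+\beta}/T)^{1/(2-\beta)},\qquad\epsilon=\Delta(n\Delta)^{-1/\rho}.$$

Here $1\le n\Delta\le\sqrt n$, so $1/T\le1/n\le\epsilon\le\Delta\le1$. We have $\Delta^{\rho-2}/\epsilon^\rho=n/\Delta=\Phi(n,T)$ and $T\epsilon\le2T\Delta(n\Delta)^{-\beta}=2n/\Delta$. The same three lemmas bound the average regret by $C\,\Phi(n,T)\ln^5(nT)$.

*Case 3* – Assume that $n\ge T^{2/(4+\beta)}$. We use the table of Lemma 6 with $\Delta=T^{-1/(4+\beta)}$. By Lemma 4, (11) and (12), the average regret is at most

$$CT\Delta^{1+1/\rho}+C\Delta^{-3}\ln^4T\,\ln n\le CT^{3/(4+\beta)}\ln^4T\,\ln n.$$

These bounds do not depend on the prior, so the reduction in Section 5.1 completes the proof. □

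## 6 Conclusions

We determined, up to logarithmic factors, the worst-case value of knowing that the Q-factors are monotone when learning along a single trajectory, for a fixed discount factor and number of actions. This knowledge does not improve the rate when $n\le T^{1/3}$. For larger $n$ it does, but the improvement shrinks once the discount factor exceeds $1/\sqrt m$.

Several questions remain. Our upper bound works with full posterior distributions, and we do not know whether a simple projected Q-learning rule attains it. We have not optimized the logarithmic factors or the constants. The lower bound does not cover algorithms that can restart the system or query a simulator. Finally, Lemma 1 of Kunnumkal and Topaloglu (2008) derives (2) from increasing expected costs and stochastically monotone transitions. Our examples rely on (2) alone, so the minimax regret under those stronger conditions may be smaller.

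## References

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002), 'The nonstochastic multiarmed bandit problem', *SIAM Journal on Computing* **32**(1), 48–77.

Bubeck, S., Dekel, O., Koren, T. and Peres, Y. (2015), 'Bandit convex optimization: $\sqrt T$ regret in one dimension', *Conference on Learning Theory*.

Chatterjee, S. and Sen, S. (2021), 'Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands', arXiv:2110.10245.

Chen, X., Li, Y. and Yannakakis, M. (2024), 'Computing a fixed point of contraction maps in polynomial queries', *ACM Symposium on Theory of Computing*.

Dong, S. and Van Roy, B. (2018), 'An information-theoretic analysis for Thompson sampling with many actions', *Advances in Neural Information Processing Systems*.

Dong, S., Van Roy, B. and Zhou, Z. (2019), 'Provably efficient reinforcement learning with aggregated states', arXiv:1912.06366.

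Foster, D. J., Kakade, S. M., Qian, J. and Rakhlin, A. (2021), 'The statistical complexity of interactive decision making', arXiv:2112.13487.

He, J., Zhou, D. and Gu, Q. (2021), 'Nearly minimax optimal reinforcement learning for discounted MDPs', *Advances in Neural Information Processing Systems*.

Jiang, D. R. and Powell, W. B. (2015), 'An approximate dynamic programming algorithm for monotone value functions', *Operations Research* **63**(6), 1489–1511.

Krishnamurthy, A., Agarwal, A. and Langford, J. (2016), 'PAC reinforcement learning with rich observations', *Advances in Neural Information Processing Systems*.

Kunnumkal, S. and Topaloglu, H. (2008), 'Exploiting the structural properties of the underlying Markov decision problem in the Q-learning algorithm', *INFORMS Journal on Computing* **20**(2), 288–301.

Kunnumkal, S. and Topaloglu, H. (2010), 'A stochastic approximation method with max-norm projections and its applications to the Q-learning algorithm', *ACM Transactions on Modeling and Computer Simulation* **20**(3).

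Liu, S. and Su, H. (2020), 'Regret bounds for discounted MDPs', arXiv:2002.05138.

Ng, A. Y., Harada, D. and Russell, S. (1999), 'Policy invariance under reward transformations: Theory and application to reward shaping', *International Conference on Machine Learning*.

Russo, D. and Van Roy, B. (2016), 'An information-theoretic analysis of Thompson sampling', *Journal of Machine Learning Research* **17**(68), 1–30.

Tarski, A. (1955), 'A lattice-theoretical fixpoint theorem and its applications', *Pacific Journal of Mathematics* **5**(2), 285–309.

Watkins, C. J. C. H. and Dayan, P. (1992), 'Q-learning', *Machine Learning* **8**, 279–292.

Weisz, G., Amortila, P. and Szepesvári, C. (2021), 'Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions', *Algorithmic Learning Theory*.

## 7 Supplement

This section contains the proofs of Lemmas 4 and 7. When studying one epoch, we condition on the history before it, number its periods from 0, and imagine that its policy is followed indefinitely. Since the epoch length is independent, an expected sum over the epoch equals the expected infinite sum with weights $\lambda^t$.

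**Proof of Lemma 4** For part 1, fix an epoch and a problem $\omega$, and let $V_\omega=(1-\lambda)\,\mathbb E_\omega\sum_{t=0}^\infty\lambda^ty_t$. For any table $F$, telescoping gives

$$\mathbb E_\omega\sum_{t=0}^\infty\lambda^t\big[(1-\lambda)y_t+\lambda F(i_{t+1})-F(i_t)\big]=V_\omega-F(i_0).$$

For $F=f_\omega$, the left side is $1-\lambda$ times the expected regret in the epoch. For $F=L$, we have $L(i_t)=L(i_t,u_t)$, so the $\mu$-average of the left side is the expected sum of $\Gamma_t(L)$ over the epoch. Averaging both identities, subtracting them and summing over the epochs proves part 1.

For part 2, fix $\delta=2^{-l}$ for a positive integer $l$, and classify the problems by the rounded table $\lfloor f_\omega/\delta\rfloor$. By (2), this table is determined by the number of states reaching each level $1,\dots,1/\delta$ under each action. There are thus at most $(n+1)^{m/\delta}$ classes.

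Fix an epoch and a class $\mathcal A$ with $\mu(\mathcal A)>0$. Let $P_t$ and $P_t^{\mathcal A}$ be the laws of the first $t$ outcomes when the problem is drawn from $\mu$ and from $\mu(\cdot\,|\,\mathcal A)$, respectively. Given a sequence $h$ of $t$ outcomes, let $\nu_h$ and $\nu_h^{\mathcal A}$ be the corresponding laws of the next outcome. If $P_t^{\mathcal A}(h)=0$, then we define $\nu_h^{\mathcal A}$ using any fixed member of $\mathcal A$. In every case, $\nu_h^{\mathcal A}$ is a mixture of outcome laws of members of $\mathcal A$. Their tables differ by at most $\delta$, so (7) gives

$$\Gamma(f_\omega;i_t,u_t,\nu_h^{\mathcal A})\le2\delta\qquad\text{for all }\omega\in\mathcal A. \tag{15}$$

We use the Hellinger metric, defined by $H(P,P')^2=\sum(\sqrt P-\sqrt{P'})^2$. It is at least the total variation distance, and its square is at most the relative entropy. It does not increase when we take marginals, and it is unchanged when both laws are extended by the same transition kernel. The bracket in the definition of $\Gamma$ lies in $[0,1]$, so (15) implies that $(\Gamma_t(f_\omega)-2\delta)^+\le H(\nu_h,\nu_h^{\mathcal A})$ for $\omega\in\mathcal A$. Writing $P_t\otimes\nu^{\mathcal A}$ for the extension of $P_t$ by the kernel $\nu^{\mathcal A}$, the triangle inequality gives

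$$\begin{aligned}\sum_hP_t(h)\,H(\nu_h,\nu_h^{\mathcal A})^2&=H\big(P_{t+1},P_t\otimes\nu^{\mathcal A}\big)^2\\&\le\big[H(P_{t+1},P_{t+1}^{\mathcal A})+H(P_t^{\mathcal A},P_t)\big]^2\le4\,\mathrm{KL}\big(P_{t+1}^{\mathcal A}\|P_{t+1}\big).\end{aligned}$$

We multiply by $\lambda^t\mu(\mathcal A)$ and sum over $t$ and $\mathcal A$. The expected sum of $\mu[((\Gamma_t(f_\omega)-2\delta)^+)^2]$ over the epoch is then at most $4I/(1-\lambda)$, where

$$I=\sum_{t=0}^\infty(1-\lambda)\lambda^t\sum_{\mathcal A}\mu(\mathcal A)\,\mathrm{KL}\big(P_{t+1}^{\mathcal A}\|P_{t+1}\big).$$

This is the mutual information, given the earlier history, between the class of the true problem and the length and outcomes of the epoch. By the chain rule, the expected sum of $I$ over all epochs is at most the entropy of the class. Hence

$$\delta\ \mathbb E\sum_t\mu\big[\big((\Gamma_t(f_\omega)-2\delta)^+\big)^2\big]\le\frac{4m\ln(n+1)}{1-\lambda}. \tag{16}$$

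Finally, let $\mathcal D=\{2^{-l}:3\le l\le\lceil\log_2T\rceil+2\}$. Every $\xi\le1$ satisfies

$$(\xi^+)^3\le\frac1T+32\sum_{\delta\in\mathcal D}\delta\big((\xi-2\delta)^+\big)^2.$$

Indeed, if $\xi>1/T$, then $4\delta<\xi\le8\delta$ for some $\delta\in\mathcal D$, and $\xi^3\le8\delta\cdot4(\xi-2\delta)^2$. We apply this inequality with $\xi=\Gamma_t(f_\omega)$. Since the expected number of periods is $T/(1-\lambda)$, part 2 follows from (16). □

**Proof of Lemma 7** For two outcome laws, let $\|\nu-\nu'\|$ be the largest absolute difference between their probabilities over the $n$ events $\{y=1\},\{j\ge2\},\dots,\{j\ge n\}$. The function $j\mapsto f_\omega(j)$ is nondecreasing with values in $[0,1]$. It is therefore a constant plus a combination of the indicators of $\{j\ge l\}$, with nonnegative weights summing to at most 1. By (7),

$$\Gamma(f_\omega;i,u,\nu)\le\big\|\nu-P_\omega(\cdot\,|\,i,u)\big\|. \tag{17}$$

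Let $\zeta=(1-\theta)\epsilon^\rho/2$ and $\Lambda=\ln(2mn^2T^2/\zeta)$, so that $1\le\Lambda\le C\ln(nT)$. At the start of an epoch, let $N(i,u)$ be the smaller of $T$ and the number of earlier uses of $(i,u)$. Let $\hat P(\cdot\,|\,i,u)$ be the empirical law of the first $N(i,u)$ outcomes from this pair, chosen arbitrarily if $N(i,u)=0$. We call $\omega$ *plausible* in the epoch if

$$\big\|P_\omega(\cdot\,|\,i,u)-\hat P(\cdot\,|\,i,u)\big\|\le r(i,u):=\sqrt{\frac{\Lambda}{N(i,u)+1}}\qquad\text{for all }(i,u).$$

Under the true problem, the successive outcomes from a pair can be realized as an independent and identically distributed sequence. We apply Hoeffding's inequality with a union bound over the $mn$ pairs, the $n$ events and the $T$ positive counts. The true problem is then implausible in a given epoch with probability at most $2mn^2T\exp(-\Lambda)=\zeta/T$.

We call an epoch *good* if $\mu$ assigns mass at most $\zeta$ to the implausible problems. By Markov's inequality, an epoch fails to be good with probability at most $1/T$. Since $\Gamma_t(L)\le1$, the epochs that are not good contribute at most $1/(1-\lambda)$ to the expected sum.

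Let $\chi_t$ be the posterior probability in period $t$ of the set of problems declared implausible at the start of the epoch, and let $w_t=2r(i_t,u_t)+\chi_t$. The law $\nu_t$ is the posterior mixture of the outcome laws, so $\|\nu_t-\hat P(\cdot\,|\,i_t,u_t)\|\le r(i_t,u_t)+\chi_t$. By (17), $\Gamma_t(f_\omega)\le w_t$ for every plausible $\omega$.

Consider a period in a good epoch with $\Gamma_t(L)>0$. Let $G$ be as in Lemma 5 and let $G'$ be the set of its plausible members. Since $Z_\omega\le1$, we have $\mu[Z_\omega^\rho\mathbf 1_{G'}]\ge2\zeta-\zeta=\zeta>0$. On $G'$, (9) gives

$$w_t\ge\Gamma_t(L)+\tfrac12(1-\theta)Z_\omega.$$

In particular, $\Gamma_t(L)\le w_t$. If $w_t\le(1-\theta)\Delta/2$, then $Z_\omega\le\Delta$ on $G'$ and part 3 of Lemma 5 applies. Otherwise, $w_t\le2w_t^2/[(1-\theta)\Delta]$. In every period of a good epoch, we thus have

$$\Gamma_t(L)\le\min\Big\{w_t,\ \frac{2w_t^2}{(1-\theta)\Delta}+\frac{8\Delta^{\rho-2}}{(1-\theta)^3\epsilon^\rho}\,\mu\big[(\Gamma_t(f_\omega)^+)^3\big]\Big\}. \tag{18}$$

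It remains to bound the sum of $w_t^2\le8r(i_t,u_t)^2+2\chi_t$. The tower property gives $\mathbb E\sum_t\chi_t\le\zeta/(1-\lambda)$. Let $\tau^*$ be the length of the longest epoch. Since $\mathbb P\{\tau^*>t\}\le T\lambda^t$, we have $\mathbb E\tau^*\le C\ln T$. The $l$-th epoch that uses a given pair $(i,u)$ starts with $N(i,u)\ge l-1$ and uses the pair at most $\tau^*$ times. Therefore $\sum_tr(i_t,u_t)^2\le mn\Lambda\tau^*(1+\ln T)$, and

$$\mathbb E\sum_tw_t^2\le Cn\ln^3(nT). \tag{19}$$

By the Cauchy–Schwarz inequality, (19) gives $\mathbb E\sum_tw_t\le C\sqrt{nT}\ln^{3/2}(nT)$. With (18), this proves the first bound in the lemma. The second bound follows from (18), (19), part 2 of Lemma 4 and $1/(1-\theta)\le C\ln T$. □
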